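# An Approximate Helly Theorem for Discrete-Time Robust Control

Claude

*Autonomous unpublished manuscript*

### Polynomially many plants suffice when the controller may be periodic

**Summary.** In convex robust control, Helly's theorem reduces a whole family of plants to a few of them. Beyond quadratic stability the design problem is nonconvex. Pick-to-Learn (P2L) still certifies a design through the number of plants it picks, but gives no bound on that number.

We show that the reduction fails for time-invariant controllers and holds, approximately, for periodic ones. There are families of plants of order $n$ in which any $e^{cn}$ members share a stabilizing static gain, yet no linear time-invariant controller of any order stabilizes them all. In contrast, take any compact family of discrete-time linear plants. If every $k$ of them share a linear controller with overshoot $M$ and decay rate $\rho$, then one periodic linear controller gives all of them the rate $e^{\varepsilon}\rho$, possibly with a larger overshoot. Both $k$ and the period are polynomial in the plant dimensions, $\ln M$ and $1/\varepsilon$.

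For norm-bounded plants and gains, the same construction bounds the number of P2L picks independently of the dataset size. It also gives $H_2$ versions of the theorem, with randomized switching.

## 1 Introduction

The scenario approach to robust control rests on Helly's theorem. If a convex design problem has $d$ variables and every $d+1$ sampled plants can be handled together, then so can all the sampled plants [3]. The standard way to obtain convexity is to impose a common quadratic Lyapunov function, which can be very conservative.

Paccagnan, Marks, Campi and Garatti [1] use P2L to drop this restriction. Their robust control design allows one Lyapunov function per plant and solves the resulting nonconvex program on a growing set $T$ of picked plants. Both the tractability of the program and the value of the certificate depend on $T$ staying small. This raises a structural question: *beyond quadratic stability, does robust control still reduce to a small number of plants?*

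**A Helly theorem for linear feedback.** The answer depends on whether the controller may vary in time. Our results are as follows.

- **Time-invariant controllers (Theorem 1).** Exponentially many plants can be needed, even with bounded data, fixed stability margins and controllers of unlimited order. P2L can be forced to pick its entire dataset.
- **Periodic controllers (Theorem 4, the main result).** For a compact family of linear plants, polynomially many plants suffice, up to a factor $e^\varepsilon$ in the decay rate. The small subfamilies may use output feedback of any order, time-varying or not, with a common bound on the overshoot. No bound on the gains is assumed.
- **Compression (Theorems 2 and 3, Corollary 1).** For norm-bounded plants and gains, with small subfamilies feasible and the margins fixed, a version of P2L stops after a number of picks linear in the number of controller parameters. A second version uses an arbitrary solver, which it calls on small subsets only.
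- **Performance (Theorem 5).** For state feedback with norm-bounded plants, an $H_2$ level attainable on small subfamilies is nearly attainable on the whole family by randomized switching.

The idea is to average controllers in time. In a convex problem one can average feasible controllers in parameter space. Without convexity this fails, but decay exponents still average when controllers are applied one after another.

**Scope.** All results are in discrete time, and constants are not optimized. The periodic controller preserves the overshoot, up to a factor of two, from most of its restart instants. From other instants our bound on the overshoot is exponential in a polynomial of the parameters. We reduce the number of plants and do not claim that the remaining nonconvex problem is easy to solve.

### 1.1 Related work

**Nonconvex scenario design.** The theory in [1, 2, 4, 5, 6] converts an observed compression size into a risk bound, but does not bound that size. Statistical learning theory gives a priori sample sizes for nonconvex designs [7, 8]. Those designs may fail on a small fraction of the plants, whereas Theorem 4 covers every plant.

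**Simultaneous stabilization.** Stabilizing three or more plants with one time-invariant controller is notoriously difficult [9]. The sign argument in Theorem 1 is in the spirit of parity interlacing [10].

The closest earlier result is due to Khargonekar, Poolla and Tannenbaum [11], who stabilize any *finite* family by periodic feedback. The period grows with the number of plants, and the result does not extend to all compact families (see Proposition 1). In continuous time, fast periodic feedback can handle compact families [12]. Nonlinear dynamic feedback can also do so [13, 14], but controlling an unknown plant can force a transient exponential in its order [15]. We know of no earlier Helly-type bound of polynomial size for linear feedback beyond the convex case.

**Borrowed tools.** Lemma 1 is an average dwell-time argument [16] combined with the rising sun lemma. Theorem 2 uses the halving argument [17], and Lemma 2 is the reweighting of Clarkson [18] and Freund [19]. The passage from small subfamilies to a distribution that covers every member is familiar from [20, 21, 22]. The proof of Theorem 4 also uses barycentric spanners [23] and the closed-loop response operator of [24]. The switching rule in Theorem 5(a) is a randomized relative of [14].

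## 2 The obstruction for time-invariant controllers

We first recall P2L [1]. Its inputs are a dataset $D$ of $N$ plants, a synthesis algorithm $\mathcal L$ and a property $\varphi$. It starts with $T=\emptyset$. While the current design violates $\varphi$ on some plant of $D\setminus T$, it adds the worst such plant to $T$ and recomputes $\mathcal L(T)$.

For i.i.d. plants, the *risk* is the probability that a new plant violates $\varphi$. By [1, Theorem 1], with confidence $1-\delta$ the risk is at most $\bar\varepsilon(|T|,\delta,N)$. Here $\bar\varepsilon(N,\delta,N)=1$, and for $k<N$ the number $\bar\varepsilon(k,\delta,N)$ is the root $y\in[k/N,1)$ of
$$\frac\delta N\sum_{j=k}^{N-1}\binom jk\binom Nk^{-1}(1-y)^{-(N-j)}=1 .$$

Norms are Euclidean or spectral. "Every $k$ plants" means every subfamily with at most $k$ members. The symbols $c,c_1,c_2,\dots$ denote positive absolute constants.

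**Theorem 1.** *For all sufficiently large $n\equiv2 \pmod 4$ there is a finite family of plants $x_{t+1}=Ax_t+Bu_t$, with $A,B\in\mathbb R^{n\times n}$ of norm at most $4$, that has the following properties.*

1. *Every $e^{cn}$ plants share a gain $K$ with $\|K\|=1$ and $\|(A+BK)^t\|\le 8\cdot2^{-t}$ for all $t$.*
2. *No linear time-invariant (LTI) state-feedback controller, of any finite order, internally stabilizes all the plants.*
3. *Let $\varphi$ be internal stability. Suppose that all designs are LTI and that $\mathcal L(T)$ stabilizes $T$ whenever this is possible. Then for every $N\le e^{cn}$ there is a dataset of $N$ plants from the family on which P2L picks all $N$.*

The proof is in Appendix A. The dataset in part 3 admits a common static gain by part 1, yet its certificate is vacuous. No choice of solver or of picking order avoids such datasets.

## 3 Pick-to-Learn with time sharing

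The construction in this section does not require linearity. Its ingredients are a set of time-invariant plants and a finite library $\mathcal H$ of controllers.

Fix $M\ge2$, $\rho>0$, $L\ge e$ and $\varepsilon,\alpha\in(0,1]$, and set
$$\tau=\Big\lceil\frac{2\ln M}{\varepsilon}\Big\rceil,\qquad \eta=\frac{\alpha\varepsilon}{2\ln L}.\tag{1}$$
Each controller is run for $\tau$ steps, starting with cleared memory. We assume that every plant–controller pair satisfies
$$|x_t|\le(L\rho)^t|x_0|\qquad\text{for all }x_0\text{ and }t\le\tau.\tag{2}$$
A controller *serves* a plant if, in addition, $|x_t|\le M\rho^t|x_0|$ for all $x_0$ and $t\le\tau$.

A *schedule* is a list of $R$ members of $\mathcal H$, applied cyclically for $\tau$ steps each. It has property $\varphi$ on a plant if at most $\eta R$ of its entries fail to serve that plant.

**Lemma 1.** *Suppose a schedule has property $\varphi$ on a plant. Starting from any entry of the schedule,*
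$$|x_t|\le ML^{\eta\tau R}(e^\varepsilon\rho)^t|x_0|\qquad\text{for all }t.$$
*For at least $(1-\alpha)R$ starting entries, this holds without the factor $L^{\eta\tau R}$.*

*Proof.* Let $f_t$ count the steps before time $t$ that are spent under non-serving controllers. A complete serving block multiplies $|x|$ by at most $M\rho^\tau\le(e^{\varepsilon/2}\rho)^\tau$. Hence
$$|x_t|\le M(e^{\varepsilon/2}\rho)^tL^{f_t}|x_0| .$$
The first claim follows from $f_t\le\eta t+\eta\tau R$ and $L^\eta\le e^{\varepsilon/2}$.

For the second, let $\beta=\eta/\alpha$. Mark an entry if some window of consecutive entries beginning there contains more than a fraction $\beta$ of non-serving ones. Fix one such window for each marked entry. A left-to-right scan of the periodic sequence covers all marked entries by disjoint windows of this kind. Comparing long-run densities shows that the fraction of marked entries is at most $\eta/\beta=\alpha$.

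From an unmarked entry, $f_t\le\beta t$ at all multiples of $\tau$. Since $f_t$ is affine between consecutive multiples, the inequality holds for all $t$. Finally, $L^\beta=e^{\varepsilon/2}$. ∎

**Synthesis algorithm.** Let $\mathcal L(T)$ be the schedule that lists, in a fixed order, *all* members of $\mathcal H$ that serve every plant in $T$.

> **Algorithm 1: P2L with time sharing**
> 1. Set $T=\emptyset$.
> 2. While $\mathcal L(T)$ is nonempty and violates $\varphi$ on some plant of $D$, add one such plant to $T$.
> 3. Return $\mathcal L(T)$ and $T$.

The next theorem and Lemma 2 below hold for any relation "serves" and any $\eta\in(0,1)$. We use this freedom later.

**Theorem 2.** *Let $D$ be any set of plants, finite or infinite, and let $k=\lfloor\ln|\mathcal H|/\eta\rfloor+1$. Suppose every $k$ plants of $D$ are served by a common member of $\mathcal H$. Then, for any picking rule, Algorithm 1 stops with $|T|<k$ and returns a nonempty schedule that has property $\varphi$ on all of $D$.*

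*Proof.* Each pick removes more than a fraction $\eta$ of the list. After $k$ picks the list would have fewer than $|\mathcal H|e^{-\eta k}<1$ entries. But it is nonempty whenever $|T|\le k$. ∎

Without the hypothesis, the algorithm still stops within $k$ picks. It returns either such a schedule or at most $k$ plants that no member of $\mathcal H$ serves together.

### 3.1 Probabilistic guarantees

Consider plants $(A,B,C)$ with $m$ inputs and $p$ outputs, under static output feedback. Dynamic controllers of fixed order are included, as static gains for an augmented plant.

**Corollary 1.** *Let $b,M\ge1$ and $\rho,\varepsilon,\alpha\in(0,1]$, and put*
$$k=\Big\lceil\frac{c_1\,mp}{\alpha\varepsilon}\ln^2\frac{3bM}{\rho\varepsilon}\Big\rceil .$$
*Consider a family of plants of any order with $\|A\|,\|B\|,\|C\|\le b$. Suppose every $k$ of them share a gain with $\|K\|\le b$ and $\|(A+BKC)^t\|\le M\rho^t$ for all $t$.*

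*Then there is a library, independent of the plants, with which Algorithm 1 stops after fewer than $k$ picks on every dataset from the family. Lemma 1 applies to every plant in the dataset, with $2M$ in place of $M$.*

*Proof.* Use (1) with $2M$ in place of $M$ and with $L=3b^3/\rho$. Then (2) holds.

In a $d$-dimensional normed space, any subset of a ball of radius $a$ contains an $s$-net of size at most $(1+2a/s)^d$. Let $\mathcal H$ be such a net of $\{\|K\|\le b\}$, with $s=\rho/(2\tau Mb^2)$.

Let $F=A+BKC$ satisfy the decay hypothesis, and let $F'$ correspond to the nearest gain in $\mathcal H$. Put $M'=\max_{t\le\tau}\rho^{-t}\|F'^t\|$. The identity
$$F'^t-F^t=\sum_{i<t}F^i(F'-F)F'^{\,t-1-i}$$
gives $M'\le M+M'/2$, so the rounded gain serves the plant. Apply Theorem 2 with $\ln|\mathcal H|\le mp\ln(1+4\tau Mb^3/\rho)$. ∎

When it always picks the worst violating plant, with a fixed rule for ties, Algorithm 1 is an instance of P2L. For i.i.d. data its risk is therefore at most $\bar\varepsilon(|T|,\delta,N)$ with confidence $1-\delta$, and now $|T|<k$ whatever the value of $N$. For fixed margins this is the linear dependence on the number of design variables known from the convex case.

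### 3.2 An extension to black-box solvers

Algorithm 1 enumerates a large library and returns a long schedule. Both can be avoided.

**Lemma 2.** *Let $D$ consist of at most $N$ plants, with $N\ge2$, and let $R=\lceil 2\log_2N/\eta\rceil$. Give each plant weight $1$. In each of $R$ rounds, suppose a controller is chosen that fails to serve at most a fraction $\eta/3$ of the total weight, and double the weights of the plants it fails to serve. Then the $R$ chosen controllers form a schedule with property $\varphi$ on all of $D$.*

*Proof.* The final total weight is at most $N(1+\eta/3)^R$. So the number of failures on any one plant is at most $\log_2N+\eta R/(3\ln2)\le\eta R$. ∎

**Theorem 3.** *In Lemma 2, let $\ell=\lceil(3/\eta)\ln(R|\mathcal H|/\delta)\rceil$. Suppose a solver maps any $\ell$ plants of $D$ to a member of $\mathcal H$ that serves them. In each round, call the solver on $\ell$ independent draws from the current weights. Then, with probability at least $1-\delta$, the resulting schedule has property $\varphi$ on all of $D$.*

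*Proof.* A controller that fails on more than a fraction $\eta/3$ of the weight serves all $\ell$ draws with probability at most $e^{-\ell\eta/3}$. Take a union bound over $\mathcal H$ and over the rounds, and apply Lemma 2. ∎

Two remarks follow.

**Certification.** If $R\ell\le N=|D|$, this procedure is an instance of the time-triggered P2L of [1, Section 3.2], with $R\ell$ picks. Attach independent unit exponential tags to each data point. Realize draw $j$ as the point that minimizes its $j$th tag divided by its weight. Once the best unpicked point is added to $T$, the overall minimizer lies in $T$, so all later weights depend on $T$ only. On the event of Theorem 3, the certificate of [1, Theorem 2] equals $\bar\varepsilon(R\ell,\delta,N)$.

**From probabilistic to worst-case robustness.** Suppose that for every distribution on a finite family, some member of $\mathcal H$ serves a fraction $1-\eta/3$ of it. By Lemmas 1 and 2, one schedule then gives the rate $e^\varepsilon\rho$ to *every* plant. The tolerated fraction does not depend on the number of plants.

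## 4 Robust stabilization by linear feedback

### 4.1 Problem formulation

We now remove the library, the norm bounds and the restriction on controller order. Consider plants
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=Cx_t,\qquad x_0=w_0,$$
with $n$ states, $m$ inputs and $p$ outputs. A *linear controller* is any causal law $u_t=\sum_{s\le t}K_{t,s}y_s$. In closed loop,
$$x_t=\sum_{s\le t}\Phi(t,s)w_s .$$
The controller achieves *$(M,\rho)$-decay* on the plant if $\|\Phi(t,s)\|\le M\rho^{t-s}$ for all $t\ge s\ge0$. Any linear controller that makes the closed loop uniformly exponentially stable with constants $(M,\rho)$ has this property.

### 4.2 The Helly theorem

**Theorem 4.** *Let $\mathcal P$ be a compact family of plants. Let $M\ge1$, $\rho>0$ and $\varepsilon,\alpha\in(0,1]$, and put*
$$q=n^2(mp+1),\qquad\Lambda=\ln\frac{2qM}{\varepsilon},\qquad k=q+\frac{c_2\,mp\,\Lambda^5}{\alpha\varepsilon^4}.$$
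*Suppose every $k$ plants of $\mathcal P$ share a linear controller with $(M,\rho)$-decay. Then there is one periodic linear controller, which clears its memory every $\tau=\lceil2\ln(2M)/\varepsilon\rceil$ steps, with the following properties.*

1. *It achieves $(M',e^\varepsilon\rho)$-decay on every plant of $\mathcal P$. Its period and $\ln M'$ are both at most $c_3\,q\Lambda^4/(\alpha\varepsilon^3)$.*
2. *For each plant, at least a fraction $1-\alpha$ of the restart instants $s$ in a period satisfy $\|\Phi(t,s)\|\le2M(e^\varepsilon\rho)^{t-s}$ for all $t\ge s$.*

*If the controllers in the hypothesis are static gains, then $k=q+c_2\,mp\,\Lambda^2/(\alpha\varepsilon)$ suffices, and the resulting controller is a periodic sequence of static gains.*

The proof is in Appendix B. The controller stores only the outputs of its current block, so the loop is internally stable when $e^\varepsilon\rho<1$.

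**Small witnesses of infeasibility.** The hypothesis and the conclusion both concern linear controllers. Hence, if no linear controller gives $\mathcal P$ the rate $e^\varepsilon\rho$, then for every $M$ some $k$ plants already rule out $(M,\rho)$-decay.

**Time variation is essential.** Apply the theorem to the family of Theorem 1, with $M=8$ and $\rho=\varepsilon=\alpha=1/2$. For large $n$ we have $k\le e^{cn}$. That family is therefore stabilized by a gain sequence of polynomial period, although no LTI controller stabilizes it.

**The parameters in $k$.** We do not claim that the exponents are optimal. However, $k$ must grow with both the number of inputs and $\ln M$.

**Proposition 1.** *In each of the following families, with $n=p=C=1$, every linear controller has $\sup_{\mathcal P}|\Phi(t,0)|\ge2^t$ for all $t$.*

1. *$A=2\cdot6^m$ and $B=(\theta,\theta^2,\dots,\theta^m)$, with $\theta\in[1,2]$. Every $m$ of these plants share a gain with $A+BK=0$.*
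2. *$A\in[-4,4]$ and $B=1$. For each $j\ge1$, every $j$ of these plants share a linear controller with $(16^j,1/2)$-decay.*

*Proof.* In the first family, choose $K$ so that $A+BK=A\prod_i(1-\theta/\theta_i)$. For any linear controller, $\Phi(t,0)$ is a polynomial in $\theta$ of degree at most $mt$, with value $A^t$ at $\theta=0$. By Chebyshev's extremal inequality, this value is at most $(3+\sqrt8)^{mt}\le 6^{mt}$ times the maximum modulus on $[1,2]$.

In the second family, cycle through the gains $-A_1,\dots,-A_j$. Then $|\Phi(t,s)|\le8^{t-s}$, and $\Phi(t,s)=0$ once $t-s\ge j$. For any linear controller, $\Phi(t,0)$ is a monic polynomial of degree $t$ in $A$. Its maximum modulus on $[-4,4]$ is therefore at least $2^t$. ∎

## 5 Robust $H_2$ control

### 5.1 Problem formulation

We turn to a discrete-time counterpart of the $H_2$ problem in [1]. Let $C=I$ and $x_0=0$, and let $w_1,w_2,\dots$ be independent standard Gaussian vectors. The accumulated cost is
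$$J_t=\sum_{s=1}^t\big(|x_s|^2+|u_s|^2\big).$$
For a stabilizing gain $K$, let $F=A+BK$ and let $P$ solve
$$P=I+K^\top K+F^\top PF.$$
Then $\operatorname{tr}P$ is the squared $H_2$ norm, and $\mathbb EJ_t\le t\operatorname{tr}P$. Each plant has its own matrix $P$, so quadratic stability is not imposed.

### 5.2 P2L for $H_2$ control

**Theorem 5.** *Let $\mathcal P$ be any family of plants with $\|A\|,\|B\|\le b$. Let $b,\gamma,\sigma\ge1$ and $\varepsilon\in(0,1]$.*

*(a) Suppose every $k=mn\,(2b\gamma/\varepsilon)^{c_4}$ plants share a gain with $\operatorname{tr}P\le\gamma$. Then a randomized, state-dependent switching rule over a finite list of gains achieves*
$$\mathbb EJ_t\le(1+3\varepsilon)\gamma t\qquad\text{for every plant and every }t.$$

*(b) Suppose every $k=mn\exp\!\big(c_5(\sigma/\varepsilon)\ln^2(8b\sigma)\big)$ plants share a gain with $\operatorname{tr}P\le\gamma$ and $\|P\|\le\sigma$. Then a linear controller that redraws its gain independently from a finite list, at regular intervals, achieves*
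$$\limsup_{t\to\infty}\mathbb EJ_t/t\le(1+3\varepsilon)\gamma\qquad\text{for every plant.}$$

*In both cases, Algorithm 1 finds the list in fewer than $k$ picks, using a library that does not depend on the plants.*

The proof is in Appendix C. Expectations are over the noise and the controller's randomization. Part (a) has a polynomial $k$ and covers the transient, but its controller is nonlinear. Part (b) keeps the controller linear, at the price of a factor exponential in $\sigma/\varepsilon$.

For i.i.d. data, the P2L certificate then bounds the probability that a new plant exceeds the stated cost.

## Appendix A: Proof of Theorem 1

Write $n=2n'$ with $n'$ odd, and let $\mathcal N$ be a finite $1/4$-net of the unit sphere in $\mathbb R^n$. The family consists of the plant $(0,0)$, the plants $(0,4vu^\top)$ for $u,v\in\mathcal N$, and the plant
$$A_0=2\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad B_0=2\begin{pmatrix}0&I\\-I&0\end{pmatrix}.$$

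**Part 1.** Take $K=\operatorname{diag}(S,S)$ with $S$ symmetric and orthogonal. Then
$$A_0+B_0K=2\begin{pmatrix}0&I+S\\I-S&0\end{pmatrix}$$
has norm at most $4$ and square zero. For a rank-one plant and $t\ge1$,
$$\|(4vu^\top K)^t\|\le4\,|4u^\top Kv|^{t-1}.$$
It therefore suffices to have $|u^\top Kv|\le1/8$ for each pair $(u,v)$ in the subfamily.

Let $S=O^\top EO$, where $O$ is Haar orthogonal and $E$ is a diagonal sign matrix of trace $1$. For a fixed unit vector $y$, the number $y^\top Sy$ has the law of $\theta^\top E\theta$, with $\theta$ uniform on the sphere. This function of $\theta$ is $2$-Lipschitz and has mean $1/n'$. By concentration on the sphere [25, Section 5.1], for large $n$ we have
$$\mathbb P\{|y^\top Sy|>1/8\}\le2e^{-c_6n}.$$
Apply this bound to the normalized halves of $u+v$ and $u-v$, and polarize. Outside an event of probability $8e^{-c_6n}$,
$$|u^\top Kv|\le\tfrac14\cdot\tfrac18\big(|u+v|^2+|u-v|^2\big)=\tfrac18 .$$
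A union bound proves part 1 with $c=c_6/2$.

**Part 2.** Suppose that $\xi_{t+1}=A_c\xi_t+B_cx_t$, $u_t=C_c\xi_t+D_cx_t$ stabilizes all the plants. A real Schur-stable matrix $X$ has $\det(I-X)>0$. The plant $(0,0)$ therefore gives $\det(I-A_c)>0$.

Put $G=D_c+C_c(I-A_c)^{-1}B_c$. Taking a Schur complement shows that
$$\det(I-A-BG)>0\qquad\text{for every plant.}$$
For the rank-one plants this reads $u^\top Gv<1/4$. Since $\|G\|\le2\max_{u,v\in\mathcal N}u^\top Gv$, we obtain $\|B_0G\|<1$.

The symmetric matrix $I-A_0$ has eigenvalues $-1$ and $3$, each of odd multiplicity $n'$. Its determinant is negative and its smallest singular value is $1$. Hence $I-A_0-sB_0G$ is nonsingular for $0\le s\le1$, and $\det(I-A_0-B_0G)<0$. This is a contradiction.

**Part 3.** Run P2L on the whole family. While $|T|\le e^{cn}$, the design stabilizes $T$ by part 1, and it fails on some other plant by part 2. So at least $N$ picks occur.

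Let $D$ consist of the first $N$ picks. Each was the worst violator in the whole family when it was picked, hence also in $D$. So P2L makes the same $N$ picks on $D$. ∎

## Appendix B: Proof of Theorem 4

Replacing $(A,B,K_{t,s})$ by $(A/\rho,B/\rho,\rho^{s-t}K_{t,s})$, we may assume $\rho=1$.

Identify a controller with its first $\tau$ steps. Put $\nu=\tau$ in the general case and $\nu=1$ in the static case. The controllers then form a vector space of dimension at most $mp\nu^2$.

**Step 1: Closed-loop estimates.** Let $F(z,K)$ be the strictly lower triangular block matrix, indexed by $0,\dots,\tau$, whose $(t+1,s)$ block is
$$A\,\mathbf 1_{s=t}+BK_{t,s}C\qquad(s\le t),$$
where $z=(A,B,C)$. On this time range, $\Phi=(I-F)^{-1}$. Define the norm
$$\|F\|_*=\max_{t>s}\ (2M)^{-(t-s)}\|F(t,s)\| .$$
Call a strictly lower triangular $F$ *good* if every block of $(I-F)^{-1}$ has norm at most $M$. In the static case we consider only matrices supported on the first block subdiagonal. We need three facts.

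*(i) If $F$ is good, then $\|F\|_*\le1$.* Indeed, $F=-\sum_{j\ge1}(I-\Phi)^j$. Counting increasing index paths gives
$$\|F(t,s)\|\le\sum_{j\ge1}\binom{t-s-1}{j-1}M^j=M(1+M)^{t-s-1}\le(2M)^{t-s}.$$

*(ii) If $\|F\|_*\le q$, then $\|\Phi(t,s)\|\le L^{t-s}$ with $L=2M(q+1)$.* This follows from the same count, applied to $\Phi=\sum_{j\ge0}F^j$.

*(iii) Let $r=1/\big(2\tau^2M(2M)^\nu\big)$. If $F$ is good and $\|F'-F\|_*\le r$, then every block of $\Phi'=(I-F')^{-1}$ has norm at most $2M$.* Indeed, $F'-F$ has at most $\tau^2$ nonzero blocks, each of norm at most $1/(2\tau^2M)$. By the identity $\Phi'=\Phi+\Phi(F'-F)\Phi'$, the largest block norm $\mu$ of $\Phi'$ satisfies $\mu\le M+\mu/2$.

**Step 2: A few plants bound the growth of all plants.** For fixed $K$, the matrix $F(z,K)$ is linear in the lift $(A,B\otimes C)\in\mathbb R^q$. If all lifts are zero, the zero controller proves the theorem.

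Otherwise, by compactness, choose plants $z_1,\dots,z_{q'}$, with $q'\le q$, whose lifts form a basis of largest volume for the span of all lifts. By Cramer's rule, each $z\in\mathcal P$ has coordinates $\lambda_i(z)\in[-1,1]$ in this basis. Thus
$$F(z,K)=\sum_i\lambda_i(z)F(z_i,K).\tag{3}$$
Define
$$\mathcal K=\{K:\ \|F(z_i,K)\|_*\le1\text{ for all }i\}.$$
This set is nonempty by the hypothesis and (i). By (3) and (ii), every $K\in\mathcal K$ satisfies $\|\Phi(t,s)\|\le L^{t-s}$ on every plant of $\mathcal P$. In particular, (2) holds.

**Step 3: Finite nets.** The map $K\mapsto(F(z_i,K))_i$ is affine. In the norm $\max_i\|\cdot\|_*$, the image of $\mathcal K$ has diameter at most $2$ and dimension at most $mp\nu^2$. Choose $\mathcal H\subset\mathcal K$ whose image is an $r/(2q)$-net of it.

Also choose $\mathcal P_0\subset\mathcal P$ whose coordinate vectors form an $r/(2q)$-net of $\lambda(\mathcal P)$ in the maximum norm. The nets can be taken with
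$$\ln|\mathcal H|\le mp\nu^2\ln(1+8q/r),\qquad\ln|\mathcal P_0|\le q\ln(1+4q/r).\tag{4}$$
By (3), for $z\in\mathcal P$ and $K\in\mathcal K$, rounding either $K$ or $z$ to its net changes $F(z,K)$ by at most $r/2$.

Say that $h\in\mathcal H$ *fits* $z_0\in\mathcal P_0$ if $F(z_0,h)$ is within $r/2$ of a good matrix. By (iii), $h$ then serves, with overshoot $2M$, every plant that rounds to $z_0$.

**Step 4: The schedule.** Put $\eta=\alpha\varepsilon/(2\ln L)$ and $k_0=\lfloor3\ln|\mathcal H|/\eta\rfloor+1$. Step 5 shows that $q+k_0\le k$.

Take any $k_0$ plants of $\mathcal P_0$ and add $z_1,\dots,z_{q'}$. By hypothesis, one controller is good on all of them. It lies in $\mathcal K$ by (i), and its rounding in $\mathcal H$ fits the $k_0$ plants.

Apply Theorem 2 to the relation "fits", with $\eta/3$ in place of $\eta$. It gives a nonempty list in which, for each plant of $\mathcal P_0$, at most a fraction $\eta/3$ of the entries fail to fit. By averaging, for every weighting of $\mathcal P_0$ some entry fails on at most a fraction $\eta/3$ of the weight.

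Lemma 2 therefore yields a schedule of length
$$R=\big\lceil2\log_2\max(2,|\mathcal P_0|)/\eta\big\rceil$$
in which at most $\eta R$ entries fail to fit any given plant of $\mathcal P_0$. By Step 3, it has property $\varphi$ on all of $\mathcal P$.

Lemma 1, with $2M$ in place of $M$, gives part 2. An impulse that enters inside a block grows by at most $L^\tau$ until the next restart. Hence the decay in part 1 holds with $M'=2ML^{\tau(\eta R+1)}$.

**Step 5: Sizes.** We have
$$\tau=O(\Lambda/\varepsilon),\qquad \ln L=O(\Lambda),\qquad \ln(1+8q/r)=O(\nu\Lambda).$$
By (4), $k_0=O\big(mp\nu^3\Lambda^2/(\alpha\varepsilon)\big)$, which gives both stated values of $k$. Moreover, $\eta R=O(q\nu\Lambda)$. So the period $\tau R$ and $\ln M'$ are both $O\big(q\Lambda^4/(\alpha\varepsilon^3)\big)$. ∎

## Appendix C: Proof of Theorem 5

In part (a) set $\sigma=\gamma$, which is allowed because $\|P\|\le\operatorname{tr}P$. Note that $P\succeq I$ implies $n\le\gamma$.

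**The library.** Let $\mathcal H$ be an $r$-net of $\{\|K\|\le\sqrt\sigma\}$ with $r=\varepsilon/(9\sigma b)$, so that
$$\ln|\mathcal H|\le mn\ln(1+18\sigma^{3/2}b/\varepsilon).$$
Every gain in $\mathcal H$ has $\|A+BK\|\le L:=2b\sqrt\sigma$ and stage cost at most $2\sigma|x|^2$.

Suppose $K$ has $\|P\|\le\sigma$. Then $\|K\|$ and $\|P^{1/2}F\|$ are at most $\sqrt\sigma$. For its rounding $K'$, with $F'=A+BK'$,
$$\|K'^\top K'-K^\top K\|\le3\sigma br,\qquad\|F'^\top PF'-F^\top PF\|\le3\sigma br .$$
It follows that
$$(1+\varepsilon)P\succeq I+K'^\top K'+(1+\varepsilon)F'^\top PF'.$$
So $K'$ is stabilizing, and its cost matrix is at most $(1+\varepsilon)P$.

Say that a gain *serves* a plant if it is stabilizing, with $\operatorname{tr}P\le(1+\varepsilon)\gamma$ and $\|P\|\le2\sigma$. In that case $F^\top PF\preceq(1-\frac1{2\sigma})P$, and therefore
$$\|F^t\|^2\le2\sigma\Big(1-\frac1{2\sigma}\Big)^t,\qquad\Big(\sum_{t\ge0}\|F^t\|\Big)^2\le32\sigma^3.\tag{5}$$

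For the values of $\eta$ chosen below, $\ln|\mathcal H|/\eta+1\le k$ when $c_4$ and $c_5$ are large enough. Theorem 2 then gives a list from which a uniform draw serves any given plant with probability at least $1-\eta$. Fix a plant. All draws below are independent of each other and of the noise.

**Part (a).** Put $\Theta=(800\,b^2\gamma^4/\varepsilon)^2$ and $\eta=\Theta^{-3}$. Draw gains $K_1,K_2,\dots$ from the list. With $E_t=\sum_{s\le t}|x_s|^2$, apply $u_t=K_{j(t)}x_t$, where
$$j(t)=\min\{j\ge1:\ E_s\le\Theta^js\ \text{ for all }s\le t\}.$$
Let $\omega=\sup_{t\ge1}t^{-1}\sum_{s=1}^t|w_s|^2$. Let $j^*$ be the first index $j$ such that $K_j$ serves the plant and $\omega\le\Theta^{j-1/2}$.

*The level $j(t)$ never exceeds $j^*$.* Write $j=j^*$. Suppose that $t$ is the first time with $j(t)>j$, and let $s\in[1,t]$ be the first time with $j(s)\ge j$. Then $E_{s-1}\le\Theta^{j-1}s$, so
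$$|x_s|^2\le2L^2E_{s-1}+2|w_s|^2\le4L^2\Theta^{j-1/2}s .$$
The gain $K_j$ is used at times $s,\dots,t-1$. By (5) and Young's convolution inequality,
$$E_t\le E_{s-1}+32\gamma^3\Big(|x_s|^2+\sum_{s<i\le t}|w_i|^2\Big)\le192\,\gamma^3L^2\,\Theta^{j-1/2}t\le\Theta^jt .$$
This contradicts the choice of $t$.

*The index $j^*$ has a light tail.* Since $\mathbb Ee^{|w|^2/4}=2^{n/2}$, Chernoff's bound and a sum over $t$ give
$$\mathbb P\{\omega>y\}\le2e^{-y/8}\qquad\text{for }y\ge\max(4n,8).$$
As $\Theta^{i-1/2}\ge i\sqrt\Theta$ and $\sqrt\Theta\ge800$, we get $\mathbb P\{\omega>\Theta^{i-1/2}\}\le\eta^i$ for $i\ge1$. The indices that fail the test on $\omega$ form an initial segment. Splitting according to its length within $\{1,\dots,j\}$ gives
$$\mathbb P\{j^*>j\}\le\sum_{i=0}^j\eta^i\eta^{j-i}\le(2\eta)^j .$$

On the event $j^*=1$, the trajectory is that of the fixed serving gain $K_1$. In all cases $J_t\le2\gamma\Theta^{j^*}t$. Hence
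$$\mathbb EJ_t\le(1+\varepsilon)\gamma t+2\gamma t\sum_{j\ge1}\Theta^{j+1}(2\eta)^j\le(1+\varepsilon)\gamma t+\frac{8\gamma t}{\Theta}\le(1+3\varepsilon)\gamma t .$$

**Part (b).** Redraw the gain every $\tau=\lceil8\sigma\ln(8\sigma)/\varepsilon\rceil$ steps. Put $\Gamma=2\sigma\tau L^{2\tau}$ and $\eta=\varepsilon/(10\sigma\Gamma)$.

First consider the noise-free response from a state $x$ at a redraw instant. One block has expected cost at most $(2\sigma+\eta\Gamma)|x|^2$. By (5), it multiplies the expected squared state by at most $1/4+\eta\Gamma\le0.35$. The total expected future cost is therefore at most $4\sigma|x|^2$.

The loop is linear and the noise is white, so the expected costs of different noise vectors add. Consider a noise vector that enters with $j\in\{1,\dots,\tau\}$ steps left in its block.

- If the current gain serves the plant, this vector contributes at most $\operatorname{tr}P+4\sigma\|F^j\|_{\rm Fro}^2$.
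- Otherwise it contributes at most $n\Gamma(1+4\sigma)\le5\sigma n\Gamma$.

For a serving gain, $\sum_j\|F^j\|_{\rm Fro}^2\le\operatorname{tr}P$. Averaging over $j$ and using $n\le\gamma$ gives
$$\limsup_{t\to\infty}\frac{\mathbb EJ_t}{t}\le(1+\varepsilon)\gamma\Big(1+\frac{4\sigma}\tau\Big)+\frac{\varepsilon n}2\le(1+3\varepsilon)\gamma .\qquad∎$$
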